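# State-space solution to minimum-entropy $\mathcal H_\infty$ interpolation on the bidisk, with application to nested strings with isolated zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\mathcal H_\infty$ entropy is minimized over matrix functions that are analytic on the bidisk and satisfy finitely many linear conditions on their values and derivatives at interior points. Whenever the conditions can be met with norm less than $\gamma$, the minimizer exists, is rational and stable, and has norm less than $\gamma$. It is given by a state-space formula in terms of the unique stabilizing solution of two coupled equations of Riccati type. That solution can be reached by continuation from the $\mathcal H_2$ case. As a consequence, minimum-entropy model matching is solved exactly for an infinite string of identical players with nested information. This application assumes a stable rational plant whose actuation and sensing matrices are, respectively, right and left invertible except at finitely many interior points.

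## 1. Introduction

Let $F$ be an analytic matrix function on the bidisk $\mathbb D^2$ with $\|F\|_\infty<\gamma$. Its entropy is

$$
\mathcal I_\gamma(F)=-\gamma^2\int_{\mathbb T^2}\log\det\bigl(I-\gamma^{-2}F^*F\bigr).
$$

In one variable, this functional selects the central $\mathcal H_\infty$ controller [8, 12]. Lessard [14] found a state-space formula for the minimizer when two players have nested information, using coupled Riccati equations. Nested information is a second causality constraint, which runs along the list of players instead of along time. This paper treats the two constraints symmetrically.

Consider an infinite string of identical discrete-time subsystems in which player $i$ sees the measurements of the players $j\le i$. Let $z_1$ be the time delay and $z_2$ the shift by one player. A shift-invariant controller is causal and nested exactly when it is a power series in $z_1$ and $z_2$. For a stable plant with the same structure, the Youla parameterization gives the closed-loop maps

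$$
F=\mathcal T_1+\mathcal T_2Q\mathcal T_3,\qquad Q\in\mathcal H_\infty(\mathbb D^2).\tag{1}
$$

When the zeros of $\mathcal T_2$ and $\mathcal T_3$ are isolated, (1) amounts to finitely many interpolation conditions on $F$.

To express such conditions, fix commuting $n\times n$ matrices $A_1,A_2$ with spectral radii less than one. For $G=\sum_{\alpha\ge0}[G]_\alpha z^\alpha$ with $n$ rows, put

$$
\operatorname{ev}(G)=\sum_{\alpha\ge0}A_1^{\alpha_1}A_2^{\alpha_2}[G]_\alpha .
$$

**Minimum-entropy bidisk problem (MEBP).** Given $B\in\mathbb C^{n\times\ell}$, $C\in\mathbb C^{n\times m}$ and a subspace $\mathcal S\subseteq\mathbb C^{n\times m}$, find an $\ell\times m$ function $F\in\mathcal H_\infty(\mathbb D^2)$ such that

- **(R1)** $\operatorname{ev}(BF)\in C+\mathcal S$.
- **(R2)** $\|F\|_\infty<\gamma$.
- **(R3)** $\mathcal I_\gamma(F)$ is minimal subject to (R1)–(R2).

Every consistent finite system of linear equations on values and derivatives of $F$ at points of $\mathbb D^2$ has the form (R1). See Section 5.4.

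Requirements (R1)–(R2) form a Nevanlinna–Pick problem on the bidisk. Agler's theorem characterizes solvability by a linear matrix inequality (LMI) [1], and Ball and Trent describe the solutions [3]. The connection with two-dimensional control is surveyed in [2]. For more general spatially invariant plants, state-space LMIs give sufficient conditions [7].

Requirement (R3) is classical in one variable [6, 9, 12], and Popescu [15] extended that theory to row contractions. On the bidisk, a positive function need not have an analytic spectral factor. Likewise, two-dimensional covariance data admit a stable autoregressive model only under an additional rank condition [11]. So there is no evident reason for the minimizer to be rational. To my knowledge it has not been determined before, even for one interpolation node in general position.

The main result, in Section 2, is an explicit rational solution of MEBP. Section 3 compares it with the LMI approach, Section 4 discusses computation, and Section 5 contains the proofs.

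**Notation.** Integrals are over the torus $\mathbb T^2$ with normalized Lebesgue measure. The Fourier coefficients of $G$ are $[G]_\alpha=\int G\,\bar z^\alpha$, and $\alpha\ge0$ means $\alpha_1,\alpha_2\ge0$. Write $A^\alpha=A_1^{\alpha_1}A_2^{\alpha_2}$ and $A^{*\alpha}=(A^\alpha)^*$. The spectral radius is $\rho$, and $\mathcal S^\perp$ refers to the trace inner product. A rational function is *stable* if its denominator has no zero in $\overline{\mathbb D}^2$.

**Second differences.** For Hermitian $Z$ and $Y$, define

$$
Z_\alpha=A^\alpha ZA^{*\alpha},\qquad Y_\alpha=A^{*\alpha}YA^\alpha .
$$

For any family $X_\alpha$, define

$$
\textstyle\sum^\pm X_\alpha=X_{00}-X_{10}-X_{01}+X_{11}.
$$

**The Riccati map.** Let $f(Z,Y)=(I-ZY)^{-1}Z$. It satisfies

$$
Af(Z,A^*YA)A^*=f(AZA^*,Y),\qquad f(Z,Y)=Z+Zf(Y,Z)Z.\tag{2}
$$

On the set where $Z,Y\ge0$ and $\rho(ZY)<1$, it is nondecreasing in each argument. This follows from $f(Z,Y)=(Z^{-1}-Y)^{-1}$ for $Z>0$, and by continuity otherwise.

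## 2. Main result

Two assumptions are made throughout.

- **(A1)** $A_1A_2=A_2A_1$, $\rho(A_1)<1$ and $\rho(A_2)<1$.
- **(A2)** The Gramian $W=\sum_{\alpha\ge0}A^\alpha BB^*A^{*\alpha}$ is positive definite.

Assumption (A2) says that the interpolation conditions are not redundant. The known feasibility test is recalled first, in its scalar form. It is not used in the proofs.

**Theorem 1 (Agler; see [1]).** *Let $\lambda^1,\dots,\lambda^n\in\mathbb D^2$ be distinct. Put $A_i=\operatorname{diag}(\lambda^1_i,\dots,\lambda^n_i)$, $B=(1,\dots,1)^{\mathsf T}$ and $C=(w_1,\dots,w_n)^{\mathsf T}$. There is an analytic $F$ with $F(\lambda^j)=w_j$ and $\|F\|_\infty\le\gamma$ if and only if there are $\Gamma_1,\Gamma_2\ge0$ with*

$$
BB^*-\gamma^{-2}CC^*=\sum_{i=1}^2\bigl(\Gamma_i-A_i\Gamma_iA_i^*\bigr).\tag{3}
$$

The solution of MEBP involves two matrix polynomials built from a pair $(Z,Y)$:

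$$
P(z)=\textstyle\sum^\pm z^\alpha A^{*\alpha}\bigl(I-\gamma^{-2}YZ_\alpha\bigr)^{-1},
$$

$$
R(z)=\begin{bmatrix}\gamma^{-2}(z_2A_2^*Y-Y_{01})&I-z_2A_2^*\\ I-z_1A_1&z_1A_1Z-Z_{10}\end{bmatrix}.
$$

Write $p=\det P$, $r=\det R$ and $d_\alpha=\det(I-\gamma^{-2}Z_\alpha Y)$.

**Theorem 2.** *Assume (A1)–(A2). Some $F$ satisfies (R1)–(R2) if and only if there are matrices $Z>0$, $Y=Y^*$ and $K\in\mathcal S^\perp$ with the following properties.*

**(C1)** *$ZK\in C+\mathcal S$, and*

$$
\textstyle\sum^\pm(I-\gamma^{-2}Z_\alpha Y)^{-1}Z_\alpha=BB^*,\qquad \sum^\pm(I-\gamma^{-2}Y_\alpha Z)^{-1}Y_\alpha=KK^*.\tag{4}
$$

**(C2)** *$\rho(Z_\alpha Y)<\gamma^2$ for $\alpha\in\{0,1\}^2$.*

**(C3)** *The solution is stabilizing, meaning that $p$ and $r$ have no zeros in $\overline{\mathbb D}^2$.*

*In that case the triple $(Z,Y,K)$ is unique and $Y\ge0$. MEBP then has exactly one solution, namely*

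$$
F_{\rm me}(z)=B^*P(z)^{-1}K.\tag{5}
$$

*On $\mathbb T^2$ this function satisfies*

$$
\det\bigl(I-\gamma^{-2}F_{\rm me}^*F_{\rm me}\bigr)=\frac1{d_{00}d_{10}d_{01}d_{11}}\left|\frac{r(\bar z_1,z_2)}{p(z_1,z_2)}\right|^2,\tag{6}
$$

*and the minimum entropy is*

$$
\mathcal I_\gamma(F_{\rm me})=\gamma^2\log\frac{d_{10}\,d_{01}}{d_{00}\,d_{11}}.\tag{7}
$$

When $\mathcal S=\{0\}$, one has $K=Z^{-1}C$, and (4) consists of two equations in two Hermitian unknowns.

The theorem has the following consequence for strings. For a function $G$ on $\mathbb T^2$, let $G^{[N]}(z_1)$ be the $N\times N$ block Toeplitz matrix whose $(i,j)$ block is the coefficient of $z_2^{i-j}$. Thus the $\mathcal T_i^{[N]}$ describe a string of $N$ players.

**Corollary 3.** *Let $\mathcal T_1,\mathcal T_2,\mathcal T_3$ be stable and rational. Suppose $\mathcal T_2$ has full row rank and $\mathcal T_3$ has full column rank throughout $\overline{\mathbb D}^2$, except at finitely many points of $\mathbb D^2$. Suppose also that some closed loop (1) has norm less than $\gamma$.*

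*(a) Among the closed loops (1) of norm less than $\gamma$, exactly one has minimum entropy. It has the form (5) and is achieved by a stable rational parameter $Q_{\rm me}$.*

*(b) For each $N$, the parameter $Q_{\rm me}^{[N]}$ gives the $N$-player closed loop $F_{\rm me}^{[N]}$, which has norm less than $\gamma$. Let $Q_N\in\mathcal H_\infty(\mathbb D)$ be any block-lower-triangular $N$-player parameters, not necessarily Toeplitz. If $\sup_N\|Q_N\|_\infty<\infty$ and their closed loops $F_N$ have norm less than $\gamma$, then*

$$
\mathcal I_\gamma\bigl(F_{\rm me}^{[N]}\bigr)\le\mathcal I_\gamma(F_N)+O(1)\qquad(N\to\infty).
$$

So one fixed design is within $O(1/N)$ per player of every uniformly bounded family of nested designs.

The rank hypothesis is natural when $\mathcal T_2$ has more columns than rows, because rank loss then has complex codimension at least two. It excludes a tall $\mathcal T_2$, and also a square $\mathcal T_2$ whose determinant vanishes in the bidisk. The dual remarks apply to $\mathcal T_3$. In particular, the four-block problem of [14] is not a special case.

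**One node.** Take $\gamma=1$ and the scalar condition $F(\lambda)=w$, where $|w|<1$. This is the string with $\mathcal T_1=w$, $\mathcal T_2=[\,z_1-\lambda_1\ \ z_2-\lambda_2\,]$ and $\mathcal T_3=1$. Equations (4) force $ZY=|w|^2$, and so

$$
F_{\rm me}(z)=w\,\frac{P(\lambda)}{P(z)},\qquad P(z)={\textstyle\sum^\pm}\frac{\bar\lambda^\alpha z^\alpha}{1-|\lambda^\alpha w|^2},
$$

$$
\mathcal I_1(F_{\rm me})=\log\frac{(1-|\lambda_1w|^2)(1-|\lambda_2w|^2)}{(1-|w|^2)(1-|\lambda_1\lambda_2w|^2)}.
$$

**Structure.** Write $P=\sum^\pm z^\alpha P_\alpha$. With disturbance $w$, the closed loop (5) has output $B^*x_i(t)$ at site $i$, where

$$
P_{00}x_i(t)=P_{01}x_{i-1}(t)+\bigl(P_{10}x_i(t-1)-P_{11}x_{i-1}(t-1)\bigr)+Kw_i(t).
$$

Each site stores one $n$-vector and passes one $n$-vector downstream.

In the scalar case, (6) is a spectral factorization of $1-\gamma^{-2}|F_{\rm me}|^2$. Its denominator is stable in $(z_1,z_2)$, while its numerator is stable in $(1/z_1,z_2)$. These opposite orientations are used in Section 5.3 to rule out boundary singularities.

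**Limiting behavior.** As $\gamma\to\infty$, one has $Z\to W$ and $\gamma^{-2}Y\to0$ by Proposition 4 below. Then $P\to(I-z_1A_1^*)(I-z_2A_2^*)$, and (5) becomes the interpolant of least $\mathcal H_2$ norm. If instead $A_2=0$, then (5) does not depend on $z_2$ and is the classical minimum-entropy interpolant.

## 3. Comparison with the LMI method

The LMI (3) decides feasibility, and each of its solutions produces a family of interpolants [3]. It does not identify the interpolant of least entropy. Theorem 2 identifies that interpolant and also selects a particular solution of the LMI. For $\gamma=1$, put

$$
\Gamma_1=f(Z,Y_{10})-f(Z,Y_{11}),\qquad \Gamma_2=f(Z,Y_{01})-f(Z_{10},Y_{01}).\tag{8}
$$

Section 5.3 shows that these matrices are positive semidefinite and satisfy (3) with $ZK$ in place of $C$.

Lessard [14] asked for a passage of this kind between his Riccati equations and Scherer's LMI for finitely many nested players [16]. Formula (8) provides one direction of the corresponding passage on the bidisk.

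## 4. Iterative solution

The warm-start procedure of [14] begins with the $\mathcal H_2$ solution and decreases $\gamma$ gradually. For (4), this strategy can be justified. A related use of continuation for moment problems appears in [10].

Let $\gamma_{\rm opt}$ be the infimum of $\|F\|_\infty$ subject to (R1). Regard (C1) as a square real system in $(Z,Y,K)$, where $K\in\mathcal S^\perp$ and the projection of $ZK-C$ onto $\mathcal S^\perp$ must vanish.

**Proposition 4.** *Assume (A1)–(A2), put $\gamma=1$, and replace $C$ by $tC$. The triple of Theorem 2 is a real-analytic function of $t\in[0,1/\gamma_{\rm opt})$ and equals $(W,0,0)$ at $t=0$. The Jacobian of (C1) is nonsingular along this whole curve.*

The triple for the original data and tolerance $\gamma=1/t$ is $(Z,\gamma^2Y,\gamma K)$. On any compact range of $t$, there is a step size for which Newton's method, started at each solution, converges quadratically to the next one. No bound on that step size is claimed.

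## 5. Proof

Replacing $(F,C,K,Y)$ by $(F/\gamma,C/\gamma,K/\gamma,Y/\gamma^2)$ reduces everything to $\gamma=1$, which is assumed from now on. As in [14], sufficiency is proved by checking a first-order optimality condition. Necessity is proved by continuation.

### 5.1 Proof of sufficiency

Let $Z>0$ and $Y=Y^*$ satisfy (C2). On $\mathbb T^2$, define

$$
\Phi=\begin{bmatrix}\sum^\pm f(Z_\alpha,Y)&P^*\\ P&\sum^\pm f(Y_\alpha,Z)\end{bmatrix},\qquad \tilde R(z)=R(\bar z_1,z_2).
$$

Abbreviate $Z'=Z_{10}$ and $Y'=Y_{01}$, and set

$$
J=\begin{bmatrix}-Y&I\\ I&-Z\end{bmatrix},\qquad J'=\begin{bmatrix}-Y'&I\\ I&-Z'\end{bmatrix}.
$$

The next two lemmas do not use (C1).

**Lemma 5.** *There is a constant Hermitian matrix $M$, with $n$ positive and $n$ negative eigenvalues, such that $J\Phi J=\tilde R^*M\tilde R$. It satisfies*

$$
|\det M|=\frac{d_{00}}{d_{10}d_{01}d_{11}},\qquad M^{-1}=J'J^{-1}J'+\begin{bmatrix}Y'&-Y'Z'\\-Z'Y'&Z'\end{bmatrix}.\tag{9}
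$$

*Proof.* For $\alpha\in\{0,1\}^2$, let

$$
J_\alpha=\begin{bmatrix}-Y_{0\alpha_2}&I\\ I&-Z_{\alpha_10}\end{bmatrix},\qquad D_\alpha=\begin{bmatrix}(z_2A_2^*)^{\alpha_2}&0\\0&(\bar z_1A_1)^{\alpha_1}\end{bmatrix}.
$$

Then $J_{00}=J$, $J_{11}=J'$ and $|\det J_\alpha|=d_\alpha>0$. The inverse of $J$ is

$$
J^{-1}=\begin{bmatrix}f(Z,Y)&(I-ZY)^{-1}\\ (I-YZ)^{-1}&f(Y,Z)\end{bmatrix}.
$$

The same formula for each $J_\alpha$, together with (2), gives $\Phi=\sum^\pm D_\alpha^*J_\alpha^{-1}D_\alpha$.

Put $E_\alpha=J_\alpha-D_\alpha J$. Since $\sum^\pm J_\alpha=0$ and $\sum^\pm D_\alpha=0$, expanding the products gives

$$
\textstyle\sum^\pm E_\alpha^*J_\alpha^{-1}E_\alpha=J\Phi J .
$$

Here $E_{00}=0$, $E_{01}=\operatorname{diag}(I,0)\tilde R$, $E_{10}=\operatorname{diag}(0,I)\tilde R$ and $E_{11}=\tilde R$. So the factorization holds with

$$
M=J'^{-1}-\operatorname{diag}\bigl(f(Z,Y'),\,f(Y,Z')\bigr).
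$$

Multiplying by $J'$ gives $J'M=J\Lambda^{-1}$, where

$$
\Lambda=\begin{bmatrix}0&I-Y'Z\\ I-Z'Y&0\end{bmatrix}=J'+\begin{bmatrix}0&Y'\\ Z'&0\end{bmatrix}J .
$$

Thus $M^{-1}=\Lambda J^{-1}J'$, which gives both formulas in (9).

Finally, replace $Y$ by $sY$ with $0\le s\le1$. Condition (C2) persists, so $M$ stays invertible. At $s=0$ it equals $\begin{bmatrix}Z'-Z&I\\ I&0\end{bmatrix}$, which has the stated inertia. ∎

**Lemma 6.** *Suppose also that $r$ has no zeros in $\overline{\mathbb D}^2$. Then the blocks of $\Xi=\Phi^{-1}$ satisfy*

$$
[\Xi_{11}]_\alpha=-A^{*\alpha}Y,\qquad[\Xi_{12}]_\alpha=A^{*\alpha},\qquad[\Xi_{22}]_\alpha=-ZA^{*\alpha}\qquad(\alpha\ge0).
$$

*Proof.* By Lemma 5, $\Xi=J\Theta J$ with $\Theta=\tilde R^{-1}M^{-1}\tilde R^{-*}$. Expand $\Theta=\sum_k\Theta^{(k)}(z_2)z_1^k$. Put $T=z_2A_2^*$ and $H=T(I-T)^{-1}$, so that $Y'=TYT^*$. Then $\tilde R=R_0-\bar z_1L$, where

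$$
R_0=J'-\operatorname{diag}(T,0)J=\begin{bmatrix}TY-Y'&I-T\\ I&-Z'\end{bmatrix},\qquad L=\operatorname{diag}(0,A_1)J .
$$

*The coefficient $k=0$.* The hypothesis on $r$ gives $\rho(R_0^{-1}L)<1$ for each $z_2\in\mathbb T$. Expanding $\tilde R^{-1}$ in powers of $\bar z_1$ shows that $\Theta^{(0)}$ is the unique solution $X$ of the Stein equation

$$
R_0XR_0^*-LXL^*=M^{-1}.
$$

This solution is

$$
X=J^{-1}+\begin{bmatrix}0&H^*\\ H&0\end{bmatrix}.\tag{10}
$$

Indeed, use $TY-Y'=TY(I-T^*)$ and the fact that $H$ commutes with $A_1^*$ to compute

$$
R_0J^{-1}R_0^*=J'J^{-1}J'+\begin{bmatrix}TY'+Y'T^*-Y'&-T\\-T^*&0\end{bmatrix},
$$

$$
R_0\begin{bmatrix}0&0\\ H&0\end{bmatrix}R_0^*=\begin{bmatrix}(I-T)Y'&T\\-Z'Y'&-Z'H\end{bmatrix},
$$

$$
-LXL^*=\operatorname{diag}\bigl(0,\ Z'+Z'H+H^*Z'\bigr).
$$

These three matrices and the adjoint of the second add up to the expression for $M^{-1}$ in (9).

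*The coefficients $k<0$.* The function $\tilde R\Theta=M^{-1}\tilde R^{-*}$ has no negative powers of $z_1$. Hence $R_0\Theta^{(-j)}=L\Theta^{(1-j)}$ for $j\ge1$. Let $\Pi$ retain the nonpositive powers of $z_2$. Since $R_0^{-1}$ is analytic in $z_2$ on $\overline{\mathbb D}$,

$$
\Pi\Theta^{(-j)}=\Pi\bigl(R_0^{-1}L\,\Pi\Theta^{(1-j)}\bigr).
$$

It follows by induction on $j\ge1$ that

$$
\Pi\Theta^{(-j)}=G_j:=\begin{bmatrix}0&A_1^j(I-T^*)^{-1}\\0&0\end{bmatrix}.
$$

To see this, use (10) when $j=1$ and the induction hypothesis otherwise. In both cases,

$$
L\,\Pi\Theta^{(1-j)}=\operatorname{diag}\bigl(0,A_1^j(I-T^*)^{-1}\bigr)=R_0G_j-\begin{bmatrix}0&TYA_1^j\\0&0\end{bmatrix}.
$$

The last matrix is $z_2$ times a constant, so it vanishes after multiplying by $R_0^{-1}$ and applying $\Pi$.

Since $\Theta$ is Hermitian, these formulas give $[\Theta]_0=J^{-1}$ and $[\Theta]_\alpha=\begin{bmatrix}0&0\\ A^{*\alpha}&0\end{bmatrix}$ for $\alpha\ge0$, $\alpha\ne0$. Multiplying by $J$ on both sides proves the lemma. ∎

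Now assume (C1)–(C3), and let $F=B^*P^{-1}K$. This function is stable and rational.

**Verification of (R1).** Commutativity gives $\operatorname{ev}(GG')=\operatorname{ev}(\operatorname{ev}(G)G')$. The first equation of (4) says that $\operatorname{ev}(ZP)=BB^*$. Therefore

$$
\operatorname{ev}(BF)=\operatorname{ev}(ZP\cdot P^{-1}K)=ZK\in C+\mathcal S.\tag{11}
$$

**Verification of (R2).** By (4), $\Phi=\Phi_0+EE^*$, where $\Phi_0=\begin{bmatrix}0&P^*\\ P&0\end{bmatrix}$ and $E=\operatorname{diag}(B,K)$. The two Schur complements of $\begin{bmatrix}\Phi_0&E\\ E^*&-I\end{bmatrix}$ are

$$
\Phi\qquad\text{and}\qquad-\begin{bmatrix}I&F\\ F^*&I\end{bmatrix}.
$$

Both $\Phi_0$ and $\Phi$ have $n$ positive and $n$ negative eigenvalues, the latter by Lemma 5. Counting inertia shows that the second complement is negative definite on $\mathbb T^2$. Hence $\|F\|_\infty<1$.

Comparing determinants gives $|\det\Phi|=|p|^2\det(I-F^*F)$. Combined with Lemma 5, this is (6). By (C3), the means of $\log|p|$ and $\log|r|$ over $\mathbb T^2$ equal their values at the origin. Since $p(0)=1/d_{00}$ and $|r(0)|=d_{11}$, formula (7) follows.

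**Verification of (R3).** Put

$$
U=B^*P^{-1},\quad V=P^{-1}K,\quad\Delta=(I-F^*F)^{-1},\quad\Delta_*=(I-FF^*)^{-1}.
$$

Block inversion of $\Phi=\Phi_0+EE^*$ gives

$$
\Xi_{11}=-V\Delta V^*,\qquad\Xi_{12}=P^{-1}+V\Delta F^*U,\qquad\Xi_{22}=-U^*\Delta_*U.
$$

In particular, $\Xi_{12}K=V\Delta$ and $B^*\Xi_{12}=\Delta_*U$. For all $\alpha\ge0$, Lemma 6 now yields

$$
[V\Delta V^*]_\alpha=A^{*\alpha}Y,\qquad[U^*\Delta_*U]_\alpha=ZA^{*\alpha},\tag{12}
$$

$$
[V\Delta]_\alpha=A^{*\alpha}K,\qquad[\Delta_*U]_\alpha=B^*A^{*\alpha},\qquad[F\Delta]_\alpha=B^*A^{*\alpha}K.\tag{13}
$$

Taking $\alpha=0$ in (12) shows that $Y\ge0$. By Parseval's identity and (13), every $G\in\mathcal H_\infty$ satisfies

$$
\int\operatorname{tr}(G^*F\Delta)=\operatorname{tr}\bigl(\operatorname{ev}(BG)^*K\bigr).\tag{14}
$$

The function

$$
X\mapsto-\log\det(I-X^*X)=-\log\det\begin{bmatrix}I&X\\ X^*&I\end{bmatrix}
$$

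has a positive definite Hessian on the open unit ball. Its derivative at $F(z)$ in the direction $G(z)$ is $2\operatorname{Re}\operatorname{tr}(G^*F\Delta)$.

If $F+G$ satisfies (R1)–(R2), then $\operatorname{ev}(BG)\in\mathcal S$, so (14) vanishes. Strict convexity gives $\mathcal I_1(F+G)>\mathcal I_1(F)$ unless $G=0$. Thus $F$ is the unique solution of MEBP.

### 5.2 Uniqueness and nondegeneracy

Two triples satisfying (C1)–(C3) give the same $F$. By (A2) and the last identity in (13), they have the same $K$.

The difference $\delta V$ of their functions $V$ is analytic and satisfies $[\delta V\Delta]_\alpha=0$ for $\alpha\ge0$. Hence $\int\delta V\,\Delta\,\delta V^*=0$, and so $\delta V=0$. The same argument applies to $U$. Then (12) at $\alpha=0$ shows that $Y$ and $Z$ agree as well.

**Lemma 7.** *The Jacobian of (C1) is nonsingular at every triple satisfying (C1)–(C3).*

*Proof.* Let $(\dot Z,\dot Y,\dot K)$ lie in its kernel. Move from the triple along a line in this direction, with parameter $s$. For small $s$, the conditions $Z>0$, (C2) and (C3) persist, so Lemma 6 holds exactly. Condition (C1) holds up to $O(s^2)$, so $\Phi=\Phi_0+EE^*+O(s^2)$ uniformly on $\mathbb T^2$. Hence (11)–(14) hold up to $O(s^2)$ and may be differentiated at $s=0$.

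From (11), $\operatorname{ev}(B\dot F)\in\mathcal S$. Differentiating (14) with $G=\dot F$ held fixed gives

$$
\int\operatorname{tr}\Bigl(\dot F^*\,\tfrac{d}{ds}(F\Delta)\Bigr)=\operatorname{tr}\bigl(\operatorname{ev}(B\dot F)^*\dot K\bigr)=0 .
$$

Twice the real part of the left side is the Hessian of the entropy in the direction $\dot F$. Thus $\dot F=0$. The uniqueness argument above, applied to derivatives, now gives $\dot K=0$, then $\dot V=0$ and $\dot U=0$, and finally $\dot Y=0$ and $\dot Z=0$. ∎

### 5.3 Proof of necessity

Let $F_0$ satisfy (R1), with $\kappa=\|F_0\|_\infty<1$. Let $\Omega$ be the set of $t\in[0,1]$ for which (C1)–(C3) can be met with $tC$ in place of $C$.

The triple $(W,0,0)$ shows that $0\in\Omega$. By Lemma 7 and the implicit function theorem, $\Omega$ is open in $[0,1]$. It remains to show that $\Omega$ is closed.

**Step 1: monotonicity.** Take $t\in\Omega$ and $\beta\ge0$. By (12),

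$$
Y-Y_\beta=\int(I-z^\beta A^{*\beta})\,V\Delta V^*\,(I-z^\beta A^{*\beta})^*\ge0,
$$

$$
Z-Z_\beta=\int(I-\bar z^\beta A^\beta)\,U^*\Delta_*U\,(I-\bar z^\beta A^\beta)^*\ge0 .
$$

**Step 2: bounds on $Y$ and $K$.** Apply (14) with $G=F-tF_0$. Since $F^*F\Delta=\Delta-I$,

$$
\int\operatorname{tr}\Delta-m=t\int\operatorname{tr}(F_0^*F\Delta)\le\kappa\int\operatorname{tr}\Delta .
$$

Consequently

$$
\int\operatorname{tr}\Delta\le\frac m{1-\kappa}.\tag{15}
$$

By (13), this bounds every matrix $B^*A^{*\beta}K$. By (12) and Step 1, it also bounds every $B^*Y_\beta B$, because

$$
0\le B^*Y_\beta B\le B^*YB=\int F\Delta F^* .
$$

By (A2), the columns of finitely many matrices $A^\beta B$ span $\mathbb C^n$. So $K$ and $Y$ are bounded uniformly on $\Omega$.

**Step 3: bounds on $Z$ and $\rho(ZY)$.** The matrices (8) are positive semidefinite, by Step 1 and the monotonicity of $f$. Using (2), equations (4) give

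$$
f(Z,Y)-f(Z_{10},Y)=BB^*+A_2\Gamma_2A_2^*,\tag{16}
$$

$$
f(Z,Y)-f(Z,Y_{01})=ZKK^*Z+\Gamma_1 .
$$

Also, $A_1\Gamma_1A_1^*=f(Z_{10},Y)-f(Z_{10},Y_{01})$. Computing $f(Z,Y)-f(Z_{10},Y_{01})$ in two ways therefore gives

$$
BB^*-ZKK^*Z=\sum_{i=1}^2\bigl(\Gamma_i-A_i\Gamma_iA_i^*\bigr),
$$

as stated in Section 3.

Conjugate this identity by $A^\beta$ and sum over $\beta\ge0$. Each difference on the right telescopes in one index, which gives $\Gamma_2\le W$. Moreover,

$$
f(Z_{10},Y)=A_1f(Z,Y_{10})A_1^*\le A_1f(Z,Y)A_1^* .
$$

Substituting in (16) and iterating yields

$$
Z\le f(Z,Y)\le\sum_{k\ge0}A_1^k\bigl(BB^*+A_2WA_2^*\bigr)A_1^{*k}.
$$

So $Z$ is uniformly bounded, and so is $(I-ZY)^{-1}=I+f(Z,Y)Y$. The eigenvalues of $ZY$ lie in $[0,1)$, so they stay uniformly away from $1$.

**Step 4: passage to the limit.** Let $t_j\in\Omega$ converge to $t$. Along a subsequence, the triples converge to some $(Z,Y,K)$. The limit satisfies (C1) for $tC$, condition (C2), and the inequalities of Step 1.

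Those inequalities show that the range of $Z$ is invariant under $A_1$ and $A_2$. By the first equation of (4), it contains the range of $B$. Hence $Z>0$ by (A2).

The limiting polynomials $p$ and $r$ are nonzero at the origin. By Hurwitz's theorem, they have no zeros in $\mathbb D^2$. At points of $\mathbb T^2$ where $p\ne0$, the limit $F=B^*P^{-1}K$ is contractive and satisfies (6). Fatou's lemma and (15) give

$$
\int\operatorname{tr}\Delta<\infty.\tag{17}
$$

Only zeros on the boundary remain to be excluded.

**Step 5: $p$ does not vanish identically on a line $z_i=\tau$ with $|\tau|=1$.** By symmetry, it suffices to show that $P(\tau,0)$ is invertible. Suppose $P(\tau,0)x=0$, and put $T=\tau A_1^*$. Then

$$
e:=(I-YZ)^{-1}x=(I-Y_{10}Z)^{-1}Tx .
$$

It follows that

$$
f(Z,Y)x=Ze,\qquad f(Z_{10},Y)x=T^*Ze,\qquad x-Tx=-(Y-Y_{10})Ze .
$$

Therefore

$$
0\le x^*\bigl(f(Z,Y)-f(Z_{10},Y)\bigr)x=-(Ze)^*(Y-Y_{10})(Ze)\le0 .
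$$

So $(Y-Y_{10})Ze=0$, which means $x=Tx$. Since $\rho(T)<1$, this forces $x=0$.

**Step 6: $p$ and $r$ have no zeros on $\mathbb T^2$.** Fix $\tau\in\mathbb T^2$ and write $z_j=\tau_je^{i\theta_j}$. Expand $p(z_1,z_2)$ and $r(1/z_1,z_2)$ in powers of $\theta$. Let $p_h$ and $r_h$ be their lowest nonzero homogeneous parts, of degrees $a$ and $b$. The goal is to show that $a=b=0$.

The first ingredient is a known local fact about stable polynomials (compare [13]). Suppose an analytic germ has no zeros with $\operatorname{Im}\theta_1>0$ and $\operatorname{Im}\theta_2>0$. Then each branch of its zero set through the origin is either a coordinate axis or tangent to a real line of negative slope.

Indeed, by Puiseux's theorem any branch other than an axis has the form $\theta_2=c\,\theta_1^s(1+o(1))$, with $c\ne0$ and $s>0$. As $\theta_1$ traverses a small upper half-circle, $\arg\theta_2$ sweeps an interval whose length tends to $s\pi$. This interval must avoid the upper half-plane, so $s\le1$. Exchanging the variables gives $s\ge1$. Thus $s=1$, and then $c<0$.

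Apply this fact to $p$, for which Step 5 excludes the axes. Apply it also to $r(1/z_1,z_2)$, with the sign of $\theta_1$ reversed. The linear factors of a lowest homogeneous part define the tangents of the branches. Hence:

> $(\ast)$ Up to a constant, $p_h$ is a product of forms $\theta_2+c\,\theta_1$ with $c>0$, and no such form divides $r_h$.

Since $F$ is contractive, (6) gives $|r(1/z_1,z_2)|\le c_0|p(z)|$ for real $\theta$ and some constant $c_0$. Hence $b\ge a$.

Suppose that $b>a$, and take a real direction $\omega$ with $p_h(\omega)\ne0$. Along the line $\theta=s\omega$, the function $F$ is meromorphic in $s$ and bounded for small real $s\ne0$. So it extends analytically to $s=0$.

On this line, $I-F^*F$ is therefore smooth and positive semidefinite for small real $s$ of either sign. By (6), it is singular at $s=0$. If $e$ is a unit null vector there, then $e^*(I-F^*F)e=O(s^2)$. Thus $\operatorname{tr}\Delta\ge c_\omega s^{-2}$ near $s=0$, with $c_\omega>0$.

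This holds for all but finitely many directions $\omega$. Since $\int_0^\varepsilon s^{-2}\,s\,ds=\infty$, integration in polar coordinates contradicts (17). Hence $a=b$.

Taking leading terms now gives $|r_h|\le c_0|p_h|$ on $\mathbb R^2$. If $a>0$, then $r_h$ vanishes on a real line $\theta_2+c\,\theta_1=0$ with $c>0$, contrary to $(\ast)$. So $a=b=0$.

**Step 7: conclusion.** Let $g$ be either $p$ or $r$, and let $|\tau|=1$. On $\mathbb D$, the function $g(\tau,\cdot)$ is the limit of the zero-free functions $g(s\tau,\cdot)$ as $s\uparrow1$. By Step 6 it is not identically zero, so it has no zeros in $\mathbb D$. The same holds with the variables exchanged.

Thus (C3) holds and $t\in\Omega$. It follows that $\Omega=[0,1]$, which completes the proof of Theorem 2. ∎

Proposition 4 follows from existence and uniqueness in Theorem 2, together with Lemma 7 and the analytic implicit function theorem.

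### 5.4 Proof of Corollary 3

Let $\mathcal R$ be the ring of stable rational functions. Let $u_1(z_1)$ and $u_2(z_2)$ be nonconstant polynomials with all their zeros in $\mathbb D$. For $|\lambda|<1$, the decomposition

$$
G(z)=G(\lambda,z_2)+(z_1-\lambda)G'(z)
$$

stays within $\mathcal H_\infty$, and also within $\mathcal R$. Repeating it in each variable gives

$$
G=G_0+u_1G_1+u_2G_2,\tag{18}
$$

where $G_0$ is a polynomial of degree less than $\deg u_i$ in $z_i$.

Take the state space $\bigl(\mathbb C[z_1,z_2]/(u_1,u_2)\bigr)\otimes\mathbb C^\ell$. Let $A_i$ be multiplication by $z_i$, and let $B$ be the inclusion of constants. Then (A1)–(A2) hold, and $\operatorname{ev}(BG)$ is the class of $G_0$. For suitable $u_i$, this class determines any given finite collection of values and derivatives of $G$. This justifies the remark after (R3).

**Part (a).** Let $\mathcal J\subseteq\mathcal R$ be the ideal generated by the products of a maximal minor of $\mathcal T_2$ with a maximal minor of $\mathcal T_3$. By Cramer's rule, if $g\in\mathcal J$ and $G\in\mathcal H_\infty$, then $gG=\mathcal T_2Q\mathcal T_3$ for some $Q\in\mathcal H_\infty$. If $G$ is stable and rational, $Q$ can be chosen so too.

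The polydisk Nullstellensatz [5] states that polynomials with no common zero in $\overline{\mathbb D}^2$ generate an ideal containing a polynomial with no zero there. Hence the maximal ideals of $\mathcal R$ correspond to the points of $\overline{\mathbb D}^2$.

By hypothesis, $\mathcal J$ has finitely many zeros in the closed bidisk, all of them interior and therefore isolated. At each of these points, the localization of $\mathcal J$ contains a power of the maximal ideal. At every other point, it is the whole local ring. Membership in an ideal can be checked locally, so $u_1$ and $u_2$ can be chosen in $\mathcal J$.

With this choice, put

$$
C=\operatorname{ev}(B\mathcal T_1),\qquad\mathcal S=\{\operatorname{ev}(B\mathcal T_2Q\mathcal T_3):Q\in\mathcal H_\infty\}.
$$

Every closed loop (1) satisfies (R1). By (18), polynomial parameters $Q$ already give all of $\mathcal S$.

Conversely, let $F$ satisfy (R1). Choose a polynomial $Q_0$ such that $G=F-\mathcal T_1-\mathcal T_2Q_0\mathcal T_3$ has $\operatorname{ev}(BG)=0$. By (18), $G=u_1G_1+u_2G_2$, which has the form $\mathcal T_2Q_1\mathcal T_3$. So $F$ is a closed loop. Its parameter $Q_0+Q_1$ can be taken stable and rational whenever $F$ is. Theorem 2 now proves (a).

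**Part (b).** Write $F=F_{\rm me}$. The map $G\mapsto G^{[N]}$ does not increase norms and is multiplicative on $\mathcal H_\infty$. This proves the first assertion.

For smooth $G$ and $G'$, the difference $(GG')^{[N]}-G^{[N]}G'^{[N]}$ is a sum of two products of truncated Hankel matrices, by Widom's formula (see [4]). Those matrices have uniformly bounded Hilbert–Schmidt norms. So the difference is bounded in trace norm, uniformly in $N$ and $z_1$.

Since $\|F^{[N]}\|_\infty\le\|F\|_\infty<1$, it follows that

$$
\mathcal T_2^{[N]*}F^{[N]}\bigl(I-F^{[N]*}F^{[N]}\bigr)^{-1}\mathcal T_3^{[N]*}=\bigl(\mathcal T_2^*F\Delta\mathcal T_3^*\bigr)^{[N]}+O(1)\tag{19}
$$

in trace norm. By (14), $[\mathcal T_2^*F\Delta\mathcal T_3^*]_\alpha=0$ for all $\alpha\ge0$. The first term on the right of (19) is therefore orthogonal to every block-lower-triangular function in $\mathcal H_\infty(\mathbb D)$.

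The left side of (19) is half the gradient of the entropy with respect to the $N$-player parameter, evaluated at $Q_{\rm me}^{[N]}$. So the derivative in the uniformly bounded direction $Q_N-Q_{\rm me}^{[N]}$ is $O(1)$. Convexity gives $\mathcal I_1(F_N)\ge\mathcal I_1(F^{[N]})-O(1)$. ∎

## References

1. J. Agler and J. E. McCarthy. Nevanlinna–Pick interpolation on the bidisk. *J. Reine Angew. Math.*, 506:191–204, 1999.
2. J. A. Ball and S. ter Horst. Robust control, multidimensional systems and multivariable Nevanlinna–Pick interpolation. arXiv:0906.3363, 2009.
3. J. A. Ball and T. T. Trent. Unitary colligations, reproducing kernel Hilbert spaces, and Nevanlinna–Pick interpolation in several variables. *J. Funct. Anal.*, 157:1–61, 1998.
4. A. Böttcher and B. Silbermann. *Introduction to Large Truncated Toeplitz Matrices*. Springer, 1999.
5. D. Bridges, R. Mines, F. Richman, and P. Schuster. The polydisk Nullstellensatz. *Proc. Amer. Math. Soc.*, 132, 2004.
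6. C. I. Byrnes, T. T. Georgiou, and A. Lindquist. A generalized entropy criterion for Nevanlinna–Pick interpolation with degree constraint. *IEEE Trans. Automat. Control*, 46, 2001.
7. R. D'Andrea and G. E. Dullerud. Distributed control design for spatially interconnected systems. *IEEE Trans. Automat. Control*, 48, 2003.
8. J. C. Doyle, K. Glover, P. P. Khargonekar, and B. A. Francis. State-space solutions to standard $\mathcal H_2$ and $\mathcal H_\infty$ control problems. *IEEE Trans. Automat. Control*, 34:831–847, 1989.
9. H. Dym and I. Gohberg. A maximum entropy principle for contractive interpolants. *J. Funct. Anal.*, 65, 1986.
10. T. T. Georgiou. Solution of the general moment problem via a one-parameter imbedding. *IEEE Trans. Automat. Control*, 50, 2005.
11. J. S. Geronimo and H. J. Woerdeman. Positive extensions, Fejér–Riesz factorization and autoregressive filters in two variables. *Ann. of Math.*, 160:839–906, 2004.
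12. K. Glover and D. Mustafa. Derivation of the maximum entropy $\mathcal H_\infty$-controller and a state-space formula for its entropy. *Internat. J. Control*, 50, 1989.
13. G. Knese. Integrability and regularity of rational functions. *Proc. London Math. Soc.*, 111, 2015.
14. L. Lessard. State-space solution to a minimum-entropy $\mathcal H_\infty$-optimal control problem with a nested information constraint. arXiv:1403.5020, 2014.
15. G. Popescu. Entropy and multivariable interpolation. *Mem. Amer. Math. Soc.*, 184, 2006. arXiv:math/0312365.
16. C. W. Scherer. Structured $H_\infty$-optimal control for nested interconnections: a state-space solution. *Systems Control Lett.*, 62, 2013. arXiv:1305.1746.
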